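\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\mo}{\mathcal O}
\newcommand{\rcom}{\rho_{\mathrm{com}}}
\newcommand{\rdiv}{\rho_{\mathrm{div}}}
\newcommand{\half}{\tfrac12}

\title{Sharp Uncertainty Thresholds for Direct Iterative Voting\\ on Multi-Candidate Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative plurality voting on binary issues is known to converge when agents are less uncertain about the issue they are revising than about the others. We determine how large this difference must be when issues have any number of candidates. We use the nonatomic local dominance model with $\ell_\infty$ uncertainty and \emph{direct} steps, which move a vote to a potential winner. All steps are direct when issues have at most three candidates, while with four or more, indirect steps can cycle however large the difference is. For unrestricted preferences over two or more issues with $d$ candidates each, the critical ratio between the two uncertainty radii is the harmonic number $1+\frac12+\dots+\frac1{\lfloor d/2\rfloor}$ if all agents share their radii, and $d-1$ if they need not. Above it every sequence of direct steps converges, and below it some cycle. We obtain both thresholds for all issue sizes and all graphs of preferential dependence. With shared radii, fixed $d$ and one mover at a time, convergence above the threshold takes polynomially many steps.
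\end{abstract}

\section{Introduction}

Consider a department that plans a retreat through an online poll. It must choose one of four venues and one of four months, and members may edit their ballots until the poll closes. The issues are linked: someone who wants the lake in June may want the city in November. A cautious member therefore changes her vote on the venue only if the change is safe in every month that might still win. Her edit alters which venues look viable. This may lead a colleague to change his vote on the month, which may in turn lead her to undo her edit.

\citet{KMRX23} modeled this process as multi-issue \emph{iterative voting} (IV) with local dominance. They showed that it can cycle, and gave two conditions that prevent cycles on binary issues. One restricts preferences to be $\mo$-legal. The other, \emph{alternating uncertainty}, allows arbitrary preferences. It asks only that an agent's uncertainty radius $r^o$ on the other issues exceed her radius $r^c$ on the issue she is revising. They also gave an example with four candidates that defeats both conditions. This left elections like the one above without a convergence guarantee.

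We ask two questions: (1) \emph{Can uncertainty make IV converge for arbitrary preferences over multi-candidate issues?} (2) \emph{If so, exactly how much is needed?}

With many candidates, an issue can change in a way that a binary issue cannot. A candidate who is far behind returns to contention if the leaders first split their votes more evenly, and this can bring back the next candidate in turn. Agents who had ruled these candidates out may then reverse their earlier steps. The answers depend on how far such a chain of comebacks can reach.

\subsection{Our Contribution}

We work in the nonatomic model of \citet{Meir15} with $\ell_\infty$ uncertainty, and study \emph{direct} steps, in which an agent moves her vote to a potential winner. This restriction is vacuous for issues with at most three candidates. Without it, no ratio $r^o/r^c$ guarantees convergence once a larger issue depends on another issue (Proposition~\ref{prop:direct}).

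Our main result is a pair of exact thresholds. Let issue $i$ have $d_i$ candidates, let the directed graph $G$ record which issues may depend on which, and write $h_q=1+\frac12+\dots+\frac1q$. Define
\begin{equation}\label{eq:thresholds}
\rcom(G)=\max_{C}\ \min_{i\in C}\ h_{\lfloor d_i/2\rfloor},
\qquad
\rdiv(G)=\max_{C}\ \Big(\prod_{i\in C}(d_i-1)\Big)^{1/|C|},
\end{equation}
where $C$ ranges over the directed cycles of $G$. Both values are $0$ if $G$ is acyclic.

When all agents have the same radii, direct dynamics always converge if $r^o/r^c>\rcom(G)$ and can cycle if $r^o/r^c<\rcom(G)$ (Theorem~\ref{thm:common}). When radii may differ between agents, the same holds with $\rdiv(G)$ (Theorem~\ref{thm:diverse}). For unrestricted preferences and $d$ candidates per issue, the thresholds are $h_{\lfloor d/2\rfloor}\sim\ln d$ and $d-1$. Diversity of uncertainty does not affect convergence on a single issue \citep{Meir15}, but here it raises the required ratio from logarithmic to linear.

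The two conditions of \citet{KMRX23} appear as special cases. On binary issues both thresholds are at most $1$. For $\mo$-legal preferences both are $0$, whatever the number of candidates.

We prove three further results for shared radii and issues with at most $d$ candidates.
\begin{itemize}
\item Choosing the order of moves helps little. For $d\ge6$ and any ratio below $h_{\lfloor d/2\rfloor}-\frac16$, there is a three-issue election in which \emph{no} sequence of direct steps leads from the truthful profile to an equilibrium (Theorem~\ref{thm:trap}).
\item Above $h_{\lfloor d/2\rfloor}$, if $n$ agents take direct steps one at a time on $p$ issues, they stop after $O_d(p^2n^{d-1})$ steps (Theorem~\ref{thm:rate}).
\item There is a second sharp threshold at $h_{d-1}$. Above it, every direct step remains an improvement once the final outcomes of the other issues are known (Theorem~\ref{thm:regret}).
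\end{itemize}
Appendix~\ref{apx:atomic} gives partial counterparts for atomic agents, under a stronger restriction on steps.

\subsection{Related Work}

\citet{LN00} showed that issue-by-issue voting can select very poor outcomes when preferences are not separable. \citet{LX09} studied sequential voting on $\mo$-legal domains as a remedy. Iteration was examined as another remedy in simulations by \citet{BHY14} and in experiments by \citet{GLOA22}. The closest work to ours is \citet{KMRX23}, from which we take the multi-issue dynamics and the notion of alternating uncertainty. They observed that their four-candidate cycle uses votes for candidates who cannot win, which suggests the restriction studied here.

Convergence of single-issue iterative plurality goes back to \citet{MPRJ10}. A restriction to direct replies is needed even there \citep{MPRJ17}. Local dominance was developed by \citet{MLR14}, building on \citet{CWX11} and \citet{RE12}. \citet{Meir15} proved single-issue convergence for diverse radii and arbitrary initial votes. Our Lemma~\ref{lem:steps} adapts his description of steps, and our Lemma~\ref{lem:reversal} adapts his argument about the lowest score in a cycle. Later extensions to other models of belief \citep{LMOP19,SD26} also concern a single issue.

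The averaging recurrence that produces harmonic numbers in Lemmas~\ref{lem:closed} and~\ref{lem:stair} is familiar from cup games \citep{DS87} and from stacking blocks over the edge of a table (see \citealp{PZ09}).

\section{Preliminaries}

\paragraph{Basic model.}
There are $p$ issues. Issue $i$ has a set $D_i$ of $d_i\ge2$ candidates and is decided by plurality. The electorate consists of $n$ blocs of equal mass. Members of a bloc are identical and move together, but each regards her own influence as negligible. We call a bloc an \emph{agent} and measure scores in blocs, so scores are integers.

Agent $j$ has a strict ranking $\succ_j$ of $D_1\times\dots\times D_p$ and votes for one candidate on each issue. Her vote is \emph{truthful} if it is her top alternative. We write $s^i(c)$ for the score of $c\in D_i$. The \emph{gap} of $c$ is $\max_{c'}s^i(c')-s^i(c)$, and a \emph{leader} is a candidate with gap $0$. Let
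\[
T^i(u)=\{c\in D_i:\text{the gap of $c$ is at most }u\}.
\]
We omit indices when they are clear.

\paragraph{Preferential dependence.}
Let $G$ be a directed graph on the issues, without loops. Issue $k$ is a \emph{parent} of $i$ if $k\to i$ is an arc. Preferences \emph{respect} $G$ if, for every agent and every issue $i$, the order on $D_i$ obtained by fixing the other outcomes depends only on the outcomes of the parents of $i$. All preferences respect the complete graph. Preferences are \emph{$\mo$-legal} for some common order $\mo$ of the issues exactly when they respect an acyclic graph.

The rankings in our constructions are lexicographic. Each agent has her own priority order on the issues, and her order on an issue depends only on outcomes of higher priority. Any such conditional orders define a ranking. Unless we say otherwise, an agent's order on an issue is fixed and arbitrary.

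\paragraph{Distance-based uncertainty.}
We follow \citet{Meir15}. A \emph{state} of an issue is a nonnegative real score vector together with a tie-breaking order. An agent with radius $r$ considers possible every state whose score vector is within $\ell_\infty$ distance $r$ of the true one, with any tie-breaking order. In a given state she expects her own candidate to win if it has maximal score. Otherwise she expects the tie-breaking order to choose among the candidates with maximal score. Her uncertainty set is the product of these sets over the issues.

\begin{dfn}[Alternating uncertainty]
Agent $j$ uses a radius $r^c_j>0$ on the issue she is revising and a radius $r^o_j>0$ on every other issue. Her \emph{margin} is $w_j=2r^c_j$. For $\rho>0$, uncertainty is \emph{common with ratio $\rho$} if all agents have the same radii and $r^o=\rho r^c$. It is \emph{diverse with ratio $\rho$} if $r^o_j\ge\rho r^c_j$ for every $j$.
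\end{dfn}

When $j$ revises issue $i$, her \emph{potential winners} are $H^i_j=T^i(w_j)$. These are the candidates with maximal score in some possible state. Her \emph{possible winners} $W^k_j$ on another issue $k$ are the outcomes she expects in its possible states, given her vote on it. Raising one score and lowering the rest shows that
\begin{equation}\label{eq:W}
\{c\in D_k:\text{the gap of $c$ is less than }2r^o_j\}\ \subseteq\ W^k_j\ \subseteq\ T^k(2r^o_j).
\end{equation}
For $b,c\in D_i$, she \emph{surely prefers} $b$ to $c$, written $b\gg c$, if $(b,y)\succ_j(c,y)$ for every $y\in\prod_{k\ne i}W^k_j$. This is a partial order, and it changes with the votes.

\paragraph{Improvement dynamics.}
Fix an agent's votes on all issues but one. On that issue, a vote for $b$ \emph{dominates} a vote for $a$ if it gives a weakly better outcome throughout her uncertainty set and a strictly better one somewhere. The change $a\to b$ is a \emph{local dominance improvement} (LDI) step if $b$ dominates $a$ and no vote on that issue dominates $b$.

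\begin{dfn}
An LDI step $a\to b$ by agent $j$ on issue $i$ is \emph{direct} if $b\in H^i_j$.
\end{dfn}

In each round of \emph{direct dynamics}, a scheduler selects an issue and a nonempty set of agents who have direct steps on it, and they move simultaneously. An \emph{equilibrium} is a vote profile with no direct step. The dynamics \emph{converge} if every sequence of rounds from every initial profile is finite. As there are finitely many profiles, this means that there is no cycle. \emph{LDI dynamics} are defined in the same way with all LDI steps allowed. The cycles we construct move one agent per round.

\begin{ex}\label{ex:comeback}
Let $r^c=6.25$ and $r^o=8.75$, so the ratio is $1.4$. At scores $(33,21,15,11)$, only the first two candidates are potential or possible winners. Yet votes can pass between potential winners, one at a time, along the path
\[
(33,21,15,11)\to(27,27,15,11)\to(23,23,23,11)\to(20,20,20,20).
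\]
Following the mirror image of this path backwards leads to $(11,15,21,33)$, where only the last two candidates are possible winners. An agent may now surely prefer the opposite of what she surely preferred at the start.
\end{ex}

\section{Local Dominance Improvement Dynamics}

\subsection{Strategic Responses}

We first describe direct steps in terms of sure preference. Fix an agent with margin $w$, an issue with potential winners $H$, and distinct candidates $a$ and $b$. The following condition will be used throughout:
\begin{equation}\tag{$*$}\label{eq:star}
\begin{gathered}
|H|\ge2,\quad b\in H,\quad b\gg c\text{ for all }c\in H\setminus\{b\},\\
\text{and if }a\in H\text{ then }c\gg a\text{ for all }c\in H\setminus\{a\}.
\end{gathered}
\end{equation}

\begin{lem}\label{lem:steps}
If $b$ dominates $a$, then $|H|\ge2$. If in addition $b\in H$, then:
\begin{enumerate}
\item[(a)] if $a\in H$, then $b\gg a$, and $c\gg a$ for every $c\in H\setminus\{a\}$ with $s(b)-\min\{s(a),s(c)\}<w$;
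\item[(b)] if $a\notin H$, then $b\gg c$ for every $c\in H\setminus\{b\}$.
\end{enumerate}
Condition \eqref{eq:star} is sufficient for $a\to b$ to be a direct step. It is also necessary when $w$ is not an integer.
\end{lem}

\begin{proof}
Every expected outcome of the issue lies in $H$, so all votes are equivalent if $|H|=1$.

For distinct $x,x'\in H$, define their \emph{duel} as follows. Give both the score $\min\{s(x),s(x')\}+w/2$, and give every other candidate $c$ the score $\max\{0,s(c)-w/2\}$. This state is possible, and $x$ and $x'$ have maximal score in it. A third candidate $c$ is strictly below them exactly when $s(c)-\min\{s(x),s(x')\}<w$. This holds if $c\notin H$, and it holds for every $c$ if $w$ is not an integer. A duel can be combined with any tie-breaking order and any possible winners of the other issues.

Suppose that $b\in H$ dominates $a$. In the duel of $a$ and $b$, the step changes the outcome from $a$ to $b$, so $b\gg a$. In the duel of $a$ and $c$, with $c$ first in tie-breaking and $b$ strictly below, it changes the outcome from $a$ to $c$, so $c\gg a$. In the duel of $b$ and $c$, with $c$ first and $a$ strictly below, it changes the outcome from $c$ to $b$, so $b\gg c$. These facts give (a), (b) and the necessity of \eqref{eq:star}.

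Now assume \eqref{eq:star}. Whenever the step changes the outcome, the new winner is $b$ or the old winner is $a$, so the change is an improvement. Take $c\in H\setminus\{b\}$, with $c=a$ if $a\in H$. The outcome does change in the duel of $b$ and $c$ with $c$ first. Hence $b$ dominates $a$. The same duel, with any other vote $b'$ in place of $a$, shows that $b'$ does not dominate $b$.
\end{proof}

\subsection{Non-Convergence of Indirect Steps}

The next proposition shows that the restriction to direct steps is either vacuous or needed for convergence.

\begin{prop}\label{prop:direct}
Let preferences respect $G$. Every LDI step on an issue with at most three candidates, or with no parent, is direct. If some issue with at least four candidates has a parent, then for every $\rho$, LDI dynamics can cycle under common uncertainty with ratio $\rho$.
\end{prop}

\begin{proof}
Suppose $b\notin H$ dominates $a$, so that $|H|\ge2$. It suffices to find $c\in H$ that is surely preferred to the rest of $H$, because $c$ then dominates $b$ by Lemma~\ref{lem:steps}. If the issue has no parent, then $\gg$ is a linear order and $c$ exists. If it has at most three candidates, then $H=\{a,c\}$ for some $c$, and the duel of $a$ and $c$ gives $c\gg a$.

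The cycle is a nonatomic version of Example~4 of \citet{KMRX23}. Let the margin be $w+\half$ for a large integer $w$. Give candidates $1,2,\dots$ of the issue the scores $(1,0,w+1,w+1,0,\dots,0)$. Divide the votes on a parent as evenly as possible, so that all its candidates are possible winners. The agent who votes for $1$ ranks $3$ and $4$ on top, in an order that varies with the outcome of that parent.

Here $H=\{1,3,4\}$, and $1$ is surely its worst member, so $2$ dominates $1$. No member of $H$ is surely best, so by Lemma~\ref{lem:steps}(b) none dominates $2$. All votes outside $H$ are equivalent. Thus $1\to2$ is an LDI step. It exchanges the scores of $1$ and $2$, so $2\to1$ can follow.
\end{proof}

\subsection{Cycles and $\mo$-legal Preferences}

Given a cycle of direct dynamics, call an issue \emph{active} if some step of the cycle is taken on it. The next lemma finds, on each active issue, an agent whose sure preference is reversed and whose margin limits how far that issue can swing.

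\begin{lem}\label{lem:reversal}
Let preferences respect $G$, and fix a cycle of direct dynamics. For every active issue $i$ there are an agent $j=j(i)$ and an active parent $k=k(i)$ of $i$ such that:
\begin{enumerate}
\item[(a)] $W^k_j$ takes two disjoint values during the cycle;
\item[(b)] some candidate of issue $i$ has gap at most $(d_i-1)w_j$ throughout the cycle.
\end{enumerate}
\end{lem}

\begin{proof}
Let $M\subseteq D_i$ be the set of candidates that some step of the cycle leaves or joins. Let $s^*$ be the lowest score that any of them attains. The other scores are constant, so the set $U=\{c:s(c)\ge s^*\}$ is the same at all times and contains $M$.

Take $b\in M$ at a time when its score is $s^*$, and advance to the first round $t$ in which a step leaves or joins $b$. Its score cannot fall, so some agent $j$ takes a step $a\to b$ in that round. Since $b\in H^i_j$, we have $U\subseteq H^i_j$. By Lemma~\ref{lem:steps}(a), $c\gg a$ in round $t$ for every $c\in U\setminus\{a\}$.

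In some later round $t'$, agent $j$ returns by a step $a'\to a$. If $a'$ is then a potential winner, we have $a\gg a'$, and $a'\in U$. Otherwise choose a potential winner $c\ne a$. Its score exceeds that of $a'$, so $c\in U$, and $a\gg c$ by Lemma~\ref{lem:steps}(b). In both cases, a sure preference of round $t$ is reversed in round $t'$.

This is impossible if every parent of $i$ has a candidate that is a possible winner for $j$ in both rounds. So the two values of $W^k_j$ are disjoint for some parent $k$. That parent is active, because $W^k_j$ depends only on the votes on $k$. This proves (a).

At the start of round $t$, every score is at most $s^*+w_j$, and $s(b)=s^*$. Hence $\sum_{c\in M}(s(c)-s^*)\le(d_i-1)w_j$. This sum is constant during the cycle and its terms are nonnegative. So no score, in $M$ or outside it, ever exceeds $s^*+(d_i-1)w_j$. Candidate $b$ therefore satisfies (b).
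\end{proof}

Iterating the map $i\mapsto k(i)$ produces a directed cycle of $G$ whose issues are permuted by this map. We call it a \emph{witness cycle}. An acyclic graph has none, which proves the following.

\begin{thm}\label{thm:legal}
If preferences are $\mo$-legal for a common order $\mo$, then direct dynamics converge, for any numbers of candidates and any positive radii.
\end{thm}

\section{Alternating Uncertainty}

\subsection{Common Uncertainty}

\begin{thm}\label{thm:common}
Fix $G$ and the issue sizes, and consider preferences that respect $G$ under common uncertainty with ratio $\rho$.
\begin{enumerate}
\item[(a)] If $\rho>\rcom(G)$, then direct dynamics converge in every such election.
\item[(b)] If $\rho<\rcom(G)$, then direct dynamics cycle in some such election.
\end{enumerate}
\end{thm}

For part (a), we identify the candidates that can never come back. Let $w$ be the common margin. Call a nonempty set $K\subseteq D_i$ \emph{closed} if every candidate outside $K$ is more than $w$ below the \emph{average} score of $K$. In particular, $D_i$ is closed.

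\begin{lem}\label{lem:closed}
Under common uncertainty with ratio $\rho$, the following hold for every issue $i$ and agent $j$.
\begin{enumerate}
\item[(a)] A closed set contains every leader and stays closed under direct steps.
\item[(b)] If $1\le q<d_i$ and $\rho>h_q$, then $W^i_j$ contains either a closed set or at least $q+1$ candidates.
\item[(c)] If $\rho>h_{\lfloor d_i/2\rfloor}$, then the values of $W^i_j$ at two profiles with the same closed sets on $i$ intersect.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The top score is at least the average of a closed set $K$, so every potential winner lies in $K$. Direct steps therefore never lower the total score of $K$ and never raise a score outside it.

(b) Sort the scores as $x_1\ge x_2\ge\cdots$, and let $\mu_l$ be the average of the first $l$. Let $m$ be the least index for which the first $m$ candidates form a closed set. For $l<m$ we have $x_{l+1}\ge\mu_l-w$, and hence $\mu_{l+1}\ge\mu_l-w/(l+1)$. By induction $\mu_l\ge x_1-w(h_l-1)$, so
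\[
x_{l+1}\ge x_1-wh_l\qquad(1\le l<m).
\]
The first $\min\{m,q+1\}$ candidates thus have gap at most $wh_q<2r^o$. They lie in $W^i_j$ by \eqref{eq:W}.

(c) If one value contains a closed set, then it contains the leaders of the other profile, which are possible winners there. Otherwise both values have more than $d_i/2$ elements, by (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}(a)]
Suppose the dynamics cycle. The family of closed sets of each issue can only grow, so it is constant during the cycle. By Lemmas~\ref{lem:reversal}(a) and~\ref{lem:closed}(c), every issue $k$ of a witness cycle satisfies $\rho\le h_{\lfloor d_k/2\rfloor}$. Hence $\rho\le\rcom(G)$.
\end{proof}

For part (b), we make each issue into a switch that is driven by its parent. Gaps do not change when a constant is added to all scores, so we allow negative scores while designing a switch. A \emph{transfer} $a\to b$ moves one vote from $a$ to $b$.

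\begin{dfn}
An \emph{$(f,F)$-switch} on $d$ candidates has finitely many agents, called \emph{movers}, and two positions $E^+$ and $E^-$. A position specifies the movers' votes and an integer score vector whose sum is divisible by $d$. Each mover has a margin and two linear orders $\succ^+,\succ^-$ on the candidates, which are equal unless her margin is $f$. We require that:
\begin{enumerate}
\item for each sign $\sigma$, some sequence of transfers by movers leads from $E^{-\sigma}$ to $E^\sigma$, with each transfer satisfying \eqref{eq:star} for the mover's order $\succ^\sigma$ in place of $\gg$;
\item the sets $T(F)$ at $E^+$ and at $E^-$ are disjoint.
\end{enumerate}
\end{dfn}

\begin{lem}\label{lem:ring}
Let $i_1\to\dots\to i_L\to i_1$ be a cycle of $G$. Suppose there are $(f_l,F_l)$-switches on $d_{i_l}$ candidates with $\rho f_{l+1}\le F_l$ for all $l$ modulo $L$. Then direct dynamics cycle in an election that respects $G$, uses only the movers' margins, and has $r^o_j=\rho r^c_j$ for all $j$.
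\end{lem}

\begin{proof}
Say that an outcome of $i_l$ \emph{signals $+$} if it belongs to the set $T(F_l)$ of position $E^+$, and that it signals $-$ otherwise. For $l>1$, a mover of $i_l$ orders that issue by $\succ^\sigma$ when the outcome of $i_{l-1}$ signals $\sigma$. A mover of $i_1$ uses $\succ^{-\sigma}$ when the outcome of $i_L$ signals $\sigma$.

Add agents who will never be scheduled, so that $n$ is a large multiple of $\prod_id_i$. The divisibility condition lets us choose their votes so that every switch starts at $E^+$, up to an additive constant in the scores.

While a switch rests at $E^\sigma$, all its possible winners signal $\sigma$ for the movers of the next switch whose two orders differ. This follows from \eqref{eq:W} and $\rho f_{l+1}\le F_l$. By Lemma~\ref{lem:steps}, the transfers of the next switch are then direct steps. So we can move $i_1,\dots,i_L$ to $E^-$ in turn, and then move them back to $E^+$ in the same order.
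\end{proof}

The switch we need is the general form of Example~\ref{ex:comeback}.

\begin{lem}\label{lem:stair}
Let $d\ge2$ and let $w$ be a positive multiple of $d!$. There is a $(w+\half,\ wh_{\lfloor d/2\rfloor}-1)$-switch on $d$ candidates in which every mover has margin $w+\half$.
\end{lem}

\begin{proof}
Start from the zero vector. In stages $l=d-1,\dots,1$, transfer $w/(l+1)$ votes from candidate $l+1$ to each of $1,\dots,l$. At the start of stage $l$, candidates $1,\dots,l+1$ are tied for the lead. At its end, $1,\dots,l$ are tied and $l+1$ is exactly $w$ behind. So the source and target of every transfer have gap at most $w$, both before and after it.

Let $E^+$ have the final scores. There candidate $l+1$ has gap $w+w/2+\dots+w/l=wh_l$, so $T(wh_q-1)\subseteq\{1,\dots,q\}$ for $q=\lfloor d/2\rfloor$. Let $E^-$ be the mirror image under $c\mapsto d+1-c$. The two sets $T(wh_q-1)$ are disjoint.

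Undoing the mirrored stages and then performing the original ones leads from $E^-$ to $E^+$. Give each transfer $a\to b$ of this path its own mover. Her order $\succ^+$ has $b$ first and $a$ last, and $\succ^-$ is its reverse. Then \eqref{eq:star} holds along the path for $\succ^+$, and along the reversed path for $\succ^-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}(b)]
Choose a cycle of $G$ on which every issue has $h_{\lfloor d_i/2\rfloor}>\rho$. Apply Lemmas~\ref{lem:stair} and~\ref{lem:ring} with one sufficiently large $w$ that is divisible by every $d_i!$.
\end{proof}

This cycle relies on an unhelpful scheduler, so one might hope that a random or well-chosen order of moves needs far less uncertainty. The next theorem shows that, for unrestricted preferences over three or more issues with at most $d$ candidates, it lowers the worst-case threshold by at most $\frac16$ once $d\ge6$.

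\begin{thm}\label{thm:trap}
Let $d\ge6$ and $\rho<h_{\lfloor d/2\rfloor}-\frac16$. There is an election with three issues of sizes $d$, $d$ and $2$, and common uncertainty with ratio $\rho$, in which direct dynamics cannot reach an equilibrium from the truthful profile.
\end{thm}

The binary issue stays tied and makes the agents' sure preferences incomplete. We use this to keep each stage of Lemma~\ref{lem:stair} from starting before the previous one has finished. The full proof is in Appendix~\ref{apx:proofs}.

\subsection{Diverse Uncertainty}

When margins differ, a set that is closed for one agent need not be closed for another, and only the linear bound of Lemma~\ref{lem:reversal}(b) remains. That bound turns out to be exact.

\begin{thm}\label{thm:diverse}
Fix $G$ and the issue sizes, and consider preferences that respect $G$ under diverse uncertainty with ratio $\rho$.
\begin{enumerate}
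\item[(a)] If $\rho>\rdiv(G)$, then direct dynamics converge in every such election.
\item[(b)] If $\rho<\rdiv(G)$, then direct dynamics cycle in some such election.
\end{enumerate}
\end{thm}

Part (b) needs a switch whose swing is almost $d-1$ times the margin of the agents who respond to the parent issue. The rest of the work is done by agents with larger margins and fixed orders. By Theorem~\ref{thm:legal}, they cannot cycle on their own. We arrange them in layers, so that each layer returns the agents of the next one to their starting votes.

\begin{lem}\label{lem:amplify}
For every $d\ge2$ and every sufficiently large even $w$, there is a $(w+\half,\ (d-1)w-6d)$-switch on $d$ candidates.
\end{lem}

\begin{proof}
For $d=2$ use Lemma~\ref{lem:stair}. Let $d\ge3$. We give each transfer one of the following labels, where $g>w$ is an integer and the condition refers to the scores before the transfer:
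\begin{itemize}
\item \emph{free}: the source and target lie in $T(w+\half)$;
\item \emph{$g$-opportunity}: the source and target lie in $T(g+\half)$, and some specified candidate does not;
\item \emph{$g$-compromise}: $T(g+\half)$ has two elements and contains the target but not the source.
\end{itemize}
Let $S$ be the largest multiple of $d$ with $S\le(d-1)(w-2)$, and let $N=S-2d$. For large $w$ we have $N>w$. All score vectors below sum to $S$. A \emph{tour} is a sequence of transfers that starts and ends at the constant vector.

\emph{Step 1: a tour for each layer.} For $w<g\le N$, write $S-g-1=(d-1)m+e$ with $2\le e\le d$. Then $m\ge1$. Put
\[
X_g=(m+g+1,\ m+e,\ \underbrace{m,\dots,m}_{d-3},\ 0).
\]
At $X_g$ we have $T(g+\half)=\{1,2\}$. So the transfer $d\to2$ is a $g$-compromise. Call its result $X'_g$.

From either $X_g$ or $X'_g$, reach the constant vector in three phases. First transfer two votes from $1$ to $2$. The first $d-1$ scores then lie in $[m,m+g-1]$. Next, transfer from a highest to a lowest of these $d-1$ candidates until their scores differ by at most one. Their total is at most $S+1$, so each score is now at most $w-1$. Candidate $d$ has score at least $-1$, so all gaps are at most $w$. Finally, transfer from a highest to a lowest of all $d$ candidates until the scores are equal.

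The transfers of the last phase and their reversals are free. Before and after each transfer of the first two phases, the source and target have gap at most $g-1$ and are strictly ahead of candidate $d$. Consider such a transfer or its reversal, and let $g'$ be the larger of these two gaps just before it. If $g'\le w$, it is free. Otherwise it is a $g'$-opportunity with specified candidate $d$.

We thus obtain a tour $\Gamma_g$ that climbs to $X_g$, passes to $X'_g$ and descends. It has one $g$-compromise. Every other transfer is free or a $g'$-opportunity with $g'<g$.

\emph{Step 2: balancing the layers.} Begin with the tour that climbs to $X_N$ and descends from $X_N$. For $g=N-1,N-2,\dots,w+1$, append one copy of $\Gamma_g$ for each $g$-opportunity present so far. These copies add opportunities only to lower layers. The resulting finite tour has equally many $g$-opportunities and $g$-compromises, for every $g$.

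Now concatenate its $d!$ images under all relabelings of the candidates. Fix $g$ and distinct candidates $a,b,z$. By symmetry, the number of $g$-opportunities $a\to b$ with specified candidate $z$ equals the number of $g$-compromises $b\to a$ with $T(g+\half)=\{a,z\}$. Pair them. Assign each pair to one mover with margin $g+\half$ and the fixed order
\[
b\succ(\text{all remaining candidates})\succ a\succ z.
\]
Both of her transfers satisfy \eqref{eq:star}. At the opportunity, $z$ is not a potential winner, so $a$ is her worst potential winner and $b$ is her best. At the compromise, she moves from outside $\{a,z\}$ to the better of the two.

\emph{Step 3: the free transfers.} Regard the concatenation as a closed walk. Cut it at an occurrence of $X_N$, which will be $E^+$, and at a relabeled $X_N$ with a different leader, which will be $E^-$. Both resulting paths visit the constant vector. Let $\Phi^\sigma$ be the multiset of source--target pairs of the free transfers on the path ending at $E^\sigma$. A bar denotes reversal of all pairs.

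The walk is closed and the pairs of Step 2 cancel. So $\Phi^++\Phi^-$ is \emph{balanced}: each candidate is a source as often as a target. Any balanced multiset splits into directed cycles. Each such cycle can be carried out from the constant vector with all gaps at most $2$, and hence by free transfers. In this way, insert $\overline{\Phi^+}+\overline{\Phi^-}$ into the path ending at $E^+$, and insert $\Phi^++\overline{\Phi^+}$ into the other path. Their free transfers become
\[
\Phi^++\overline{\Phi^+}+\overline{\Phi^-}
\qquad\text{and}\qquad
\overline{\Phi^+}+\Phi^++\Phi^-,
\]
which are reversals of each other. Pair each $a\to b$ of the first multiset with a $b\to a$ of the second. Assign the pair to a mover with margin $w+\half$, whose order $\succ^+$ has $b$ first and $a$ last and whose order $\succ^-$ is the reverse.

Every mover makes exactly two opposite transfers on the closed walk, which determines her vote at each point. At $X_N$, every candidate other than the leader has gap at least $N+1-d>(d-1)w-6d$. Hence the sets $T((d-1)w-6d)$ at $E^+$ and $E^-$ are distinct singletons.
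\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diverse}]
(a) Suppose the dynamics cycle. Take an active issue $i$ and put $k=k(i)$. By Lemma~\ref{lem:reversal}(b), some candidate of $k$ always has gap at most $(d_k-1)w_{j(k)}$. By Lemma~\ref{lem:reversal}(a), that candidate is sometimes outside $W^k_{j(i)}$. So \eqref{eq:W} gives
\[
\rho\,w_{j(i)}\le2r^o_{j(i)}\le(d_k-1)\,w_{j(k)}.
\]
Multiplying around a witness cycle $C$ gives $\rho^{|C|}\le\prod_{k\in C}(d_k-1)$. Hence $\rho\le\rdiv(G)$.

(b) Let $i_1\to\dots\to i_L\to i_1$ attain the maximum $\gamma=\rdiv(G)$. Since $\gamma^L=\prod_l(d_{i_l}-1)$, there are $\alpha_l>0$ with $\gamma\alpha_{l+1}=(d_{i_l}-1)\alpha_l$ for all $l$ modulo $L$. Let $w_l$ be an even integer nearest to $A\alpha_l$. As $\rho<\gamma$, for large $A$ we have
\[
\rho\,(w_{l+1}+\half)\le(d_{i_l}-1)w_l-6d_{i_l}.
\]
Lemmas~\ref{lem:amplify} and~\ref{lem:ring} now give a cycle.
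\end{proof}

With Proposition~\ref{prop:direct}, these theorems also classify the dynamics in which all LDI steps are allowed.

\begin{coro}
Fix $G$ and the issue sizes, and let $\rho\ne\rcom(G)$. LDI dynamics converge in every election that respects $G$ and has common uncertainty with ratio $\rho$ if and only if $\rho>\rcom(G)$ and no issue with four or more candidates has a parent. The same holds for diverse uncertainty with $\rdiv(G)$ in place of $\rcom(G)$.
\end{coro}

For instance, the banquet that motivates \citet{KMRX23} has issues of sizes $3$, $2$ and $2$. For unrestricted preferences its critical ratio is $1$ if the guests share their radii, and $\sqrt2$ if they need not.

\section{Convergence Rate and Regret}

Throughout this section, uncertainty is common with ratio $\rho$, preferences are unrestricted, and every issue has at most $d$ candidates.

\begin{thm}\label{thm:rate}
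If $\rho>h_{\lfloor d/2\rfloor}$ and one agent moves per round, then every sequence of direct steps has length at most $C_d\,p^2n^{d-1}$, where $C_d$ depends only on $d$.
\end{thm}

The closed sets change only $O_d(p)$ times, and between changes no sure preference is reversed. We bound the number of steps between changes by induction on the number of candidates involved; see Appendix~\ref{apx:proofs}.

Convergence does not protect an agent from acting on an assumption that later proves false. Say that a step in a finite sequence is \emph{regretted} if the new vote does not dominate the old one when the other issues are fixed at their final winners. The scores and uncertainty on the revised issue are kept as they were at the time of the step.

\begin{thm}\label{thm:regret}
If $\rho>h_{d-1}$, then no step of any finite sequence of direct steps is regretted. If $\rho<h_{d-1}$, then some election with two issues of sizes $d$ and $2$ has a sequence of direct steps that ends in equilibrium and contains a regretted step.
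\end{thm}

\begin{proof}
Let $\rho>h_{d-1}$. By Lemma~\ref{lem:closed}(b) with $q=d_k-1$, each $W^k_j$ always contains a closed set, possibly $D_k$. By Lemma~\ref{lem:closed}(a), this set contains the final winner of $k$. So the final outcomes of the other issues were considered possible at every step. Given those outcomes, the new vote is never worse than the old one. It also changes the revised issue in some state, where it must be strictly better.

Let $\rho<h_{d-1}$. Put the switch of Lemma~\ref{lem:stair} on the first issue, in position $E^+$, and let its movers use $\succ^-$ unconditionally. Let the second issue be tied between $0$ and $1$. Candidate $d$ has gap $wh_{d-1}$, so for large $w$ it is not a possible winner. Include an agent who votes for $0$ and prefers $1$ unless $d$ wins. She moves to $1$.

Next move the switch to $E^-$, where $d$ leads $d-1$ by $w$. Let one more agent, who ranks $d$ first and $d-1$ last, move from $d-1$ to $d$. Candidate $d$ is now the only potential winner, and it remains so. The preferences are $\mo$-legal, so the sequence extends to an equilibrium by Theorem~\ref{thm:legal}. Its first step is regretted.
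\end{proof}

\section{Discussion and Open Questions}

A cycle of direct steps requires some agent to see two disjoint sets of possible winners on one issue. With a common margin $w$, a candidate can recover from about $w\ln d$ behind and no further, so error bars of that width on the other issues prevent cycles. When margins differ, agents with separable preferences can amplify the swings caused by better-informed agents, and the required factor becomes $d-1$. A planner who wants convergence therefore benefits from giving all agents the same information.

Several questions remain. First, we have not classified the critical ratios themselves. We have also not determined the exact ratio above which \emph{some} order of moves always converges; under common uncertainty, Theorem~\ref{thm:trap} leaves an interval of length $\frac16$ for $d\ge6$. Second, our thresholds are specific to the $\ell_\infty$ metric, and it would be useful to know their analogues for multiplicative uncertainty. Third, our atomic results assume condition \eqref{eq:star}, and we do not claim them for all direct atomic steps. Finally, greater uncertainty about other issues leaves agents with fewer sure preferences. The effect of our thresholds on the welfare of the final outcome is open.

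\appendix
\section*{Appendix}

\section{Deferred Proofs}\label{apx:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let $q=\lfloor d/2\rfloor$. Choose a large multiple $w$ of $d!$ and $\theta\in(0,1)$ such that $\rho(w+\theta)$ is less than $w(h_q-\frac16)$ and is not an integer. The margin is $w+\theta$. Then $H=T(w)$, direct steps are exactly those satisfying \eqref{eq:star}, and by \eqref{eq:W} all agents have the same possible winners. Issues 1 and 2 have candidates $1,\dots,d$. We call the binary issue the \emph{coin}.

\emph{Part 1: the movers.} Each large issue has its own movers. A mover has two candidates $c^+,c^-$ and a set $B$ of \emph{blockers} containing neither. The movers are as follows.
\begin{itemize}
\item The \emph{bridge} has $w$ movers with $(c^+,c^-)=(1,d)$ and no blockers.
\item For $3\le l\le d-2$, group $A_l$ has $w/(l+1)$ movers with $(c^+,c^-)=(c,l+1)$ for each $c\le l$.
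\item Group $A_2$ has $w/3-1$ movers with $(c^+,c^-)=(1,2)$ and $w/3$ with $(c^+,c^-)=(1,3)$.
\item The \emph{probe} is one mover with $(c^+,c^-)=(1,2)$ and no blockers.
\end{itemize}
For every $l\ge2$, the blockers of $A_l$ are $l+2,\dots,d$. A group member or the probe is \emph{home} at $c^-$ and \emph{away} at $c^+$. We also include mirror images of the groups and the probe, obtained by applying $c\mapsto d+1-c$ and exchanging the signs. Mirrored movers are thus home at $c^+$. Let $E^\sigma$ be the position in which every mover votes for $c^\sigma$.

Add passive agents so that $n$ is a large multiple of $2d$. Choose their votes so that, up to an additive constant, the scores are $(w,\dots,w,0)$ when the bridge is at $1$ and all other movers are home.

\emph{Part 2: the preferences.} Every agent gives the coin highest priority, and half of the agents favor each of its outcomes. Under truthful voting the coin is tied, and nobody ever has a step on it. On a large issue where an agent is not a mover, her orders under the two coin outcomes are reverses of each other. She has no sure preferences there, and hence no steps.

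An outcome of a large issue has sign $+$ if it is at most $q$, and sign $-$ otherwise. The \emph{instruction} to issue 1 is the sign of issue 2. The instruction to issue 2 is the opposite of the sign of issue 1. A mover gives her own issue lowest priority. Let $R$ be the candidates outside $B\cup\{c^+,c^-\}$. Under instruction $\sigma$, her order is
\begin{align*}
&c^\sigma\succ(R\text{ increasing})\succ c^{-\sigma}\succ(B\text{ increasing})&&\text{under her favored coin outcome},\\
&(B\text{ decreasing})\succ c^\sigma\succ(R\text{ decreasing})\succ c^{-\sigma}&&\text{under the other}.
\end{align*}
Choose her favorite on the other large issue so that it gives instruction $+$. Choose the passive agents' favorites to be their prescribed votes. The truthful profile then has both large issues at $E^+$.

Call a large issue \emph{clear} if all its possible winners have the same sign. If it is not clear, the movers of the other issue have no sure preferences on their own issue and cannot move. Suppose it is clear and gives instruction $\sigma$. Then a mover's blockers are incomparable with all other candidates, and the members of $R$ are incomparable with each other. Provided $|H|\ge3$, condition \eqref{eq:star} gives the following rule for a mover at $c^+$ or $c^-$:
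\begin{quote}
Her only possible step is $c^{-\sigma}\to c^\sigma$, and it is available exactly when $c^\sigma\in H$ and $B\cap H=\emptyset$.
\end{quote}

\emph{Part 3: the reachable positions.} A position is \emph{central} if all groups and mirrored groups are home, with the bridge and the two probes arbitrary. It has \emph{type $l$}, for $2\le l\le d-2$, if the following hold. The bridge is at $1$ and all mirrored movers are home. Groups with index above $l$ are entirely away, groups with index below $l$ are home, and at least one member of $A_l$ is away. The probe is arbitrary.

Call these positions and their mirror images \emph{admissible}. We claim that at an admissible position $|H|\ge3$, every round leads to an admissible position, and instruction $\sigma$ allows a step unless the position is $E^\sigma$. By symmetry, three cases suffice. Let $\pi,\bar\pi\in\{0,1\}$ indicate whether the probe and the mirrored probe are away.

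\emph{Central positions, instruction $+$.} If $x$ bridge movers are at $1$, the scores are
\[
(x+\pi,\ w-\pi,\ w,\dots,w,\ w-\bar\pi,\ w-x+\bar\pi).
\]
Thus $2,\dots,d-1\in H$. Moreover, $d\notin H$ exactly when $(x,\pi,\bar\pi)=(w,1,0)$, and $1\notin H$ exactly when $(x,\pi,\bar\pi)=(0,0,1)$.

If $d\notin H$, precisely the members of $A_{d-2}$ can move, and the result has type $d-2$. If $d\in H$, all groups $A_l$ are blocked and the position stays central. A step still exists. If $\bar\pi=1$, the mirrored probe can go home. If $\bar\pi=0$, then $1\in H$, and a bridge mover or the probe can move to $1$.

\emph{Type $l\ge3$.} Put $L_{d-1}=w$ and $L_m=L_{m+1}+w/(m+1)$ for $3\le m\le d-2$. Each candidate $c\ge l+2$ has score $L_{c-1}-w\le L_{l+1}-w$. Candidates $1,\dots,l+1$ have average $L_{l+1}$, and $s(l+1)<L_{l+1}$. So the top score exceeds $L_{l+1}$, and no candidate $c\ge l+2$ is in $H$.

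The scores of $1,\dots,l$ lie in $[L_{l+1}-1,\ L_l+\pi]$, so these candidates are in $H$. Finally $s(l+1)\ge L_l-w$, with equality exactly when all of $A_l$ is away. Hence $l+1\notin H$ exactly when all of $A_l$ and the probe are away.

Under instruction $+$, if $l+1\in H$, the agents who can move are the members of $A_l$ and the probe who are still home. At least one exists, and the type stays $l$. If $l+1\notin H$, precisely the members of $A_{l-1}$ can move, and the result has type $l-1$.

Under instruction $-$, the bridge, the mirrored probe and the groups with index above $l$ have their targets outside $H$. The mirrored groups are blocked by candidate $1$. So only $A_l$ and the probe can move. If the probe is away, it can go home. Otherwise $l+1\in H$, and a member of $A_l$ can go home. The result has type $l$ or $l+1$, or is central.

\emph{Type $2$.} Candidates $c\ge4$ have score at most $L_3-w$. Also $L_3<s(1)\le L_3+2w/3$, while $s(2)$ and $s(3)$ lie in $[L_3-w/3,\ L_3]$. So $H=\{1,2,3\}$. As above, only $A_2$ and the probe can move, and they can follow either instruction. The result has type $2$ or $3$. A step exists unless the instruction is $+$ and all of them are away, which is position $E^+$. This proves the claim.

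\emph{Part 4: no equilibrium is reachable.} At $E^+$, every candidate $c>q$ has gap at least
\[
L_3+\tfrac23w-(L_q-w)=w\left(h_q-h_3+\tfrac53\right)=w\left(h_q-\tfrac16\right)>2r^o.
\]
So an issue at $E^\sigma$ is clear with sign $\sigma$. A round on one issue requires the other to be clear and does not change it. Hence at least one issue is clear in every reachable profile.

Suppose a reachable profile is an equilibrium. A clear issue gives an instruction, so by the claim the other issue is at $E^+$ or $E^-$ and is also clear. Both issues must then be at the positions their instructions prescribe. This requires issue 1 to have the sign of issue 2, and issue 2 to have the opposite of the sign of issue 1, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $w$ be the common margin. Divide the sequence into \emph{epochs}, within which all steps start from profiles with the same closed sets on every issue. There are at most $2^dp$ epochs. By Lemma~\ref{lem:closed}(c), no agent's sure preference is reversed within an epoch. It suffices to show that an epoch has $O_d(n^{d-1})$ steps on any one issue.

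Fix an epoch and an issue, and ignore the steps on other issues. Consider a block of consecutive steps whose sources and targets all lie in a set $M$ of size $m$. We show by induction that it has $O_m(n^{m-1})$ steps. It is empty if $m=1$, so let $m\ge2$. Call a step \emph{low} if its target has the minimum score in $M$ just before the step.

We claim that an agent who takes a low step $a\to b$ never returns to $a$ within the block. Let the step occur at time $t$, with $s(b)=\beta$. Then $M\subseteq H$. By Lemma~\ref{lem:steps}(a), $c\gg a$ for every $c\in H\setminus\{a\}$ with $s(c)>\beta-w$, including all of $M\setminus\{a\}$.

Suppose she returns at time $t'$. No sure preference is reversed, so by Lemma~\ref{lem:steps} she comes from outside $H$ and surely prefers $a$ to all other members of $H$. Hence $H\cap M=\{a\}$ at time $t'$. Choose another $c\in H$. It lies outside $M$, so its score $x$ is constant. At time $t'$ we have $s(a)\le x+w$, and the other scores in $M$ are below $x$. The total score of $M$ is therefore less than $mx+w$.

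At time $t$ she did not surely prefer $c$ to $a$. So either $c\notin H$ at that time, or $x\le\beta-w$. In both cases $x<\beta$. In both cases some member of $M$ had score at least $x+w$. In the second case this is $b$. In the first case it is a leader at time $t$, which must lie in $M$ because its score has fallen by time $t'$. So the total score of $M$ at time $t$ exceeds $mx+w$. This total is constant, and the claim follows.

There are thus at most $mn$ low steps. Let $Z$ be the set of candidates with minimum score in $M$, and put
\[
\phi=m\min_{c\in M}s(c)-|Z|\ \in\ [-m,n].
\]
A low step raises $\phi$ by at most $m$. Any other step either lowers $\phi$, or involves no member of $Z$ and leaves $Z$ unchanged. So only $O_m(n)$ steps are low or lower $\phi$. These divide the remaining steps into $O_m(n)$ blocks, each of which avoids some candidate of $M$. The induction hypothesis completes the proof.
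\end{proof}

\section{Atomic Model}\label{apx:atomic}

In the atomic model of \citet{KMRX23}, each agent is a single voter, ties are broken lexicographically, and one agent moves per round. An agent considers the nonnegative integer vectors within her radius of the scores of the \emph{other} agents, and adds her own vote to each. We take the $\ell_\infty$ metric and positive integer radii. A potential winner is a candidate that she can elect, in some such vector, by voting for it.

Call an LDI step \emph{regular} if it satisfies \eqref{eq:star} for these potential winners and the atomic possible winners. For regular steps and large common radii, the critical ratio is again $\rcom(G)$.

\begin{prop}
Consider regular steps in the atomic model, with preferences that respect $G$.
\begin{enumerate}
\item[(a)] Suppose $r^o_j\ge\rho(r^c_j+1)$ for all $j$. The dynamics converge if $\rho>\rdiv(G)$, or if the radii are common and $\rho>\rcom(G)$.
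\item[(b)] If $\rho<\rcom(G)$, the dynamics cycle in some election with common radii satisfying $r^o\ge\rho r^c$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Encode the tie-breaking order by adding distinct constants in $(0,1)$ to the scores, and call the result $\hat s$. Let $\tau$ be $\hat s$ with the moving agent's vote removed. A candidate $c$ is a potential winner exactly when $\tau(c)>\max\tau-2r^c_j-1$. So $H$ is upward closed with respect to $\tau$, and every target has gap at most $2r^c_j+2$. We use this number as $w_j$.

Repeat the proof of Lemma~\ref{lem:reversal} with the lowest perturbed score $\hat s^*$ and with $U=\{c:\hat s(c)\ge\hat s^*\}$. At each step of the cycle, $\tau(c)$ equals $\hat s(c)$ either before or after that step. Hence $U=\{c:\tau(c)\ge\hat s^*\}$. At the step that joins the lowest candidate we therefore have $U\subseteq H$. At the returning step, either the source is in $H$ or $H\subseteq U$. Condition \eqref{eq:star} gives the same reversal as before, and the proof of Lemma~\ref{lem:reversal}(b) is unchanged. This settles acyclic $G$.

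If $G$ has a cycle, then $\rho>1$ and so $r^o_j\ge2$. Raising one score and lowering the others then gives \eqref{eq:W} in the atomic model as well. The proofs of Lemma~\ref{lem:closed} and Theorems~\ref{thm:common}(a) and~\ref{thm:diverse}(a) use only Lemma~\ref{lem:reversal}, \eqref{eq:W}, the bound on the gap of a target, and $2r^o_j\ge\rho w_j$. So they apply.

(b) Use the election from Theorem~\ref{thm:common}(b), with $r^c=w/2+2$ and $r^o=\lceil\rho r^c\rceil$, and with enough unscheduled agents to keep all scores large. For large $w$ we have $2r^o\le wh_{\lfloor d_i/2\rfloor}-1$ on every issue of the chosen cycle, so the signals work as before.

In each transfer $a\to b$, the mover surely ranks $b$ first and $a$ last, so the transfer never hurts her. Without her vote, $a$ and $b$ have gap at most $w+1=2r^c-3$. She therefore considers possible a vector in which $a$ leads $b$ by one vote if $b$ wins ties against $a$, the two are tied otherwise, and all other candidates are at least two votes below $b$. In this vector a vote for $b$ elects $b$, and every other vote elects $a$. Hence both are potential winners, $b$ dominates $a$, and no vote dominates $b$. The transfer is a regular step.
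\end{proof}

\end{document}
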